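# A Square-Root Law for Attacking and Defending Elections under Monotone Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recounting game of Elkind et al., an attacker rewrites the results in some of the $k$ districts of an election. A defender who knows the true results then restores a few of them. Under plurality, one recount cancels one corrupted district. We ask how many it can cancel under the best aggregation rule. We allow any monotone rule, drawn from a public lottery, that is likely to elect the plurality winner whenever she leads by $\Delta$ districts' worth of votes. For equal-sized districts, a fixed number of candidates and $\Delta\ge\sqrt k/\ln k$, the answer is $\sqrt\Delta$, up to a factor $k^{o(1)}$. Moreover, if the defender has $B_D\le k/(12\Delta)-1$ recounts, the largest attack that can be withstood has size $\Delta+B_D\sqrt\Delta$, up to the same factor. Our optimal construction is not computationally efficient. We also give a polynomial-time rule and defender for which a recount cancels $\min\{\sqrt\Delta,\Delta/k^{1/3}\}$ corrupted districts, up to polylogarithmic factors.

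## 1 Introduction

A recount is the standard remedy for a tampered tally, and it is costly enough that usually only a few districts can be counted again. Elkind et al. [4] turned this situation into a Stackelberg game. An attacker alters the ballots in at most $B_A$ of $k$ districts. A defender, who sees both the true and the altered results, then restores at most $B_D$ of them. Gowda, Misra and Patel [6] singled out the two budgets as parameters, since both can be expected to be small.

These works fix the way district results are combined and ask how hard it is to play well. Someone who has to protect an election faces an earlier question: *how large must $B_D$ be, compared with $B_A$?*

For plurality the answer is discouraging. Suppose that equal districts vote unanimously for one of two candidates, and the winner is $\Delta$ districts ahead. An attacker who switches more than $\Delta/2+B_D$ of her districts wins. Beyond the margin, the defender has to match him district for district. We show that other monotone rules do polynomially better while almost always electing the same winner, and we determine how much better they can do.

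**Known Results.** Two rules are studied in [4]: Plurality over Voters (PV) and Plurality over Districts (PD). The defender's problem is NP-complete for PV and for weighted PD. The attacker's problem is NP-hard for both rules, and $\Sigma_2^P$-complete for weighted PD. By [6], each player's problem is W[1]-hard or W[2]-hard when parameterized by that player's budget. We know of no earlier study of how the two budgets compare when the rule itself may be chosen.

**Our Contributions.** Let $m\ge2$ be the number of candidates. The *lead* of a profile is the advantage of the PV winner over the runner-up, divided by the largest district size.

A rule *withstands* $(B_A,B_D)$ at a profile if, after any attack on at most $B_A$ districts, at most $B_D$ recounts make the true PV winner win. It has *rate* $\lambda$ if every attack, on any set $M$ of districts, can be undone with at most $|M|/\lambda$ recounts. Both notions include the empty attack, so both require agreement with PV when there is no fraud.

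We draw the rule from a lottery that is independent of the votes. The attacker sees the outcome of the lottery before he moves. Some allowance for error is necessary: in the example above, switching $\Delta+B_D$ districts defeats any single rule that is correct on *all* profiles of lead at least $\Delta$.

**Theorem 1.** *Let $k$ be sufficiently large, $m\le k$ and $\sqrt k/\ln k\le\Delta\le k$. There is a lottery over monotone rules such that, at every profile of lead at least $\Delta$, with probability $1-k^{-\Omega(\log k)}$ the rule has rate*
$$\frac{\sqrt\Delta}{m\cdot\exp\big(O(\sqrt{\log k\,\log\log k})\big)}.$$

**Theorem 2.** *Let the districts have equal size, let $1\le\Delta\le k$ be an integer, and consider any lottery over monotone rules.*

1. *If at every profile of lead at least $\Delta$ the rule has rate $\lambda$ with probability more than $1/2$, then $\lambda\le\sqrt{\Delta+1}$.*
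2. *If at every such profile the rule withstands $(B_A,B_D)$ with probability at least $9/10$, and $B_D+1\le k/(12\Delta)$, then $B_A<2\Delta+3(B_D+1)\sqrt\Delta$.*

PV itself withstands any $B_A<\Delta/2$ without recounts. So for fixed $m$, in the common range of the two theorems, the largest attack that a lottery over monotone rules can withstand has size
$$(\Delta+B_D\sqrt\Delta)\cdot k^{\pm o(1)}.$$
When the votes are random, no lottery is needed.

**Corollary 3.** *Consider two candidates and an odd number $k$ of single-voter districts. Some deterministic monotone rule has rate $k^{1/4-o(1)}$ at a $1-o(1)$ fraction of all profiles. Conversely, if a monotone rule withstands $(B_A,B_D)$ at 99% of all profiles and $B_D+1\le\sqrt k/12$, then $B_A=O(\sqrt k+B_Dk^{1/4})$.*

For example, with $\sqrt k/20$ recounts, majority survives $O(\sqrt k)$ corruptions at a typical profile. The best monotone rule survives $k^{3/4-o(1)}$.

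Theorem 1 is an existence result, and its construction is not efficient. In polynomial time we obtain a nearly optimal rate for $\Delta\ge k^{2/3}$, and a rate of about $k^{1/6}$ for $\Delta=\sqrt k$.

**Theorem 4.** *Theorem 1 also holds with rate $\Omega\big(\min\{\sqrt\Delta,\Delta/k^{1/3}\}/(m\log^{12}k)\big)$, for a lottery in which drawing the rule, evaluating it and finding the recount all take polynomial time.*

**Related Work.** In the models of Yin et al. [15] and Dey et al. [3], the defender moves first. Risk-limiting audits [5, 8] detect a wrong outcome by sampling, whereas our defender has to repair the outcome within her budget. Bartholdi et al. [1] construct equitable rules with winning coalitions of size about $\sqrt k$, without requiring agreement with majority.

We borrow several ideas.

- What we call exposure is the *load* of a quorum system. Theorem 2(1) is an analogue of the square-root bound of Naor and Wool [11], with the lead in place of the number of servers.
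- Random DNFs approximate majority with short certificates for *one* of the two outcomes (Talagrand [13], O'Donnell and Wimmer [12]). Our main difficulty is to obtain evenly spread certificates for *both* outcomes.
- Lemma 9 adapts random amplification circuits [7, 14] and the near-critical branching used in [2].
- Lemma 11 uses weighted resampling, as in sequential Monte Carlo [9], and the Gumbel-max trick (see [10]).

## 2 Preliminaries

We use the setting of [4, 6]. There are $k$ districts with fixed numbers of voters, the largest having $s$. A profile $\mathbf v$ lists the number $\mathbf v_{ic}$ of votes for candidate $c$ in district $i$. Ties are broken by a fixed order $\succ$. An attack on $M\subseteq[k]$ may change any of the ballots in these districts. A recount $R\subseteq M$ restores the districts in $R$.

A *rule* maps each profile to a winner. It is *monotone* if the winner remains the winner when some ballots are changed into votes for her. A real-valued function on $[0,1]^k$ or $\{0,1\}^n$ is monotone if it is nondecreasing in every coordinate.

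- *Certificate:* A set $T$ of coordinates *certifies* a property at an input $z$ if every input that agrees with $z$ on $T$ has the property. The coordinates of a profile are its districts.
- *Exposure:* A property holds at $z$ *with exposure $\rho$* if there is a random certificate $T$ with $\Pr[i\in T]\le\rho$ for every coordinate $i$.

Taking unions of certificates shows that exposures add under conjunction.

**Proposition 5.** *If the property "the rule elects the PV winner of $\mathbf v$" holds at $\mathbf v$ with exposure $\rho$, then the rule has rate $1/\rho$ at $\mathbf v$.*

*Proof.* For an attack on $M$ we have $\mathbb E|T\cap M|\le\rho|M|$. Choose a certificate $T$ that meets this bound and recount $T\cap M$. The resulting profile agrees with $\mathbf v$ on $T$. ∎

We write $\kappa=\ln k$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\kappa^2)}$. Polynomially many such events hold simultaneously w.o.p. We use two standard facts.

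- *Chernoff–Hoeffding bounds.* Let $S$ have mean $\mu$ and be either a sum of independent $[0,1]$-valued variables or a sum of $[0,1]$-valued weights over the points of a Poisson process. For $0<\delta\le1$ we have $\Pr[|S-\mu|>\delta\mu]\le2e^{-\delta^2\mu/3}$. In the upper tail, $\mu$ may be replaced by any upper bound on it. An average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2n}$.
- *Exponential races.* Let $E_1,E_2,\dots,E_n$ be independent standard exponentials, and let $a_i>0$. Then $\min_i E_i/a_i$ is exponential with rate $\sum_i a_i$, and it is attained at $i$ with probability proportional to $a_i$.

## 3 Arbitrary Monotone Rules

In this section we prove Theorem 2. We only need profiles in which every district votes unanimously for one of two candidates $a$ and $c$. We identify such a profile with the set of districts that vote for $a$. If a monotone rule elects $a$ at some set, it elects $a$ at every superset.

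For $1\le g\le k$ with $g\equiv k\pmod 2$, let $X_g$ and $Y_g$ be the families of sets of size $(k+g)/2$ and $(k-g)/2$, respectively. Candidate $a$ has lead $g$ on $X_g$, and $c$ has lead $g$ on $Y_g$.

**Proposition 6.** *Let $y\subset x$ with $x\in X_g$ and $y\in Y_g$. If a rule has rate $\lambda$ at both $x$ and $y$, then $\lambda\le\sqrt g$.*

*Proof.* Attack $x$ by giving the $g$ districts of $x\setminus y$ to $c$. Some recount $R$ with $|R|\le g/\lambda$ makes $a$ win at $y\cup R$. Now let $y$ be the true profile, and attack it by giving $R$ to $a$. At least one recount is needed, so $|R|\ge\lambda$. ∎

This argument turns a cheap repair into a cheap attack. To beat a defender with a fixed budget we need $B_D+1$ disjoint cheap attacks on the same profile, which we find by averaging.

**Lemma 7.** *Suppose that a lottery over monotone rules withstands $(B_A,B_D)$ with probability at least $9/10$ at a uniformly random member of $X_g$, and likewise for $Y_g$. If $6(B_D+1)g\le k$, then $B_A<g+2(B_D+1)\sqrt g$.*

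*Proof.* Let $t=\lceil2(B_D+1)/\sqrt g\rceil$. Then
$$tg<g+2(B_D+1)\sqrt g\le3(B_D+1)g\le k/2.$$
Assume for a contradiction that $B_A\ge tg$.

Let $y\in Y_g$ be uniform, and let $G$ be a uniform $g$-subset of its complement. Call $(y,G)$ *cheap* if the rule elects $a$ at $y\cup R'$ for some $R'\subseteq G$ with $|R'|\le2B_D/t$.

**Many pairs are cheap.** Choose a uniform $x\in X_g$ and uniformly random disjoint $g$-subsets $G_1,\dots,G_t$ of $x$. Each pair $(x\setminus G_i,G_i)$ is distributed as $(y,G)$.

Suppose that the rule withstands $(B_A,B_D)$ at $x$, and give $M=\bigcup_iG_i$ to $c$. Some $R$ with $|R|\le B_D$ makes $a$ win at $(x\setminus M)\cup R$. By monotonicity, $a$ wins at $(x\setminus G_i)\cup(R\cap G_i)$ for every $i$. At least half of the sets $R\cap G_i$ have size at most $2B_D/t$. Hence $(y,G)$ is cheap with probability at least $9/20$.

**An attack that cannot be undone.** With probability at least $9/20-1/10>1/3$, the pair is cheap and the rule withstands $(B_A,B_D)$ at $y$. So we can fix a rule, and a profile $y$ at which it withstands $(B_A,B_D)$, such that at least a third of all choices of $G$ are cheap.

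Draw $3(B_D+1)$ disjoint $g$-sets uniformly from the complement of $y$. In expectation, at least $B_D+1$ of them are cheap. We obtain disjoint sets $R_1,\dots,R_{B_D+1}$, each of size at most $2B_D/t$, such that $a$ wins at every $y\cup R_i$.

Give their union to $a$. This attack has size at most $2(B_D+1)^2/t\le(B_D+1)\sqrt g\le B_A$. Any $B_D$ recounts miss some $R_i$, so $a$ still wins. This contradicts the choice of $y$. ∎

For Theorem 2, choose $g\in\{\Delta,\Delta+1\}$ with the parity of $k$. In part 1, some rule in the lottery has rate $\lambda$ at both members of a fixed pair $y\subset x$, and Proposition 6 applies. Part 2 follows from Lemma 7 and $g\le2\Delta$.

## 4 Plurality over Estimates (PE)

We now prove Theorems 1 and 4. Our rules replace each candidate's tally by a monotone estimate and elect the candidate with the highest estimate. The same estimator is used for all candidates. Throughout, $k$ is sufficiently large.

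For $z\in[0,1]^k$ write $|z|=\sum_iz_i$. A *comparator with exposure $\rho$* for an interval $[t,t+\sigma]\subseteq[0,k]$ is a random monotone function $f:[0,1]^k\to\{0,1\}$ such that, for each fixed $z$, w.o.p.:

- if $|z|\ge t+\sigma$, then "$f=1$" holds at $z$ with exposure $\rho$;
- if $|z|\le t$, then "$f=0$" holds at $z$ with exposure $\rho$.

Note that exposure is measured after $f$ has been drawn.

**Lemma 8.** *Let $m\le k$, and choose the integer $d$ so that $\sigma=k/2^d$ lies in $(\Delta/8,\Delta/4]$. Suppose that every interval of length $\sigma$ has a comparator with exposure $\rho$. Then there is a lottery over monotone rules that, at each profile of lead at least $\Delta\ge1$, has rate $1/(md\rho)$ w.o.p.*

*Proof.* For $1\le j<2^d$, draw a comparator $f_j$ for $[(j-1)\sigma,j\sigma]$. Define $\mathrm{est}(z)\in\{0,\dots,2^d-1\}$ by binary search: at each step, move to the upper half of the current range if $f_j(z)=1$, where $j$ is the least element of that half, and to the lower half otherwise.

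The estimate is monotone. Indeed, if the searches for $z\le z'$ ever part, it is $z'$ that moves up.

Put $z^c_i=\mathbf v_{ic}/s$. The rule elects the candidate $c$ with the largest $\mathrm{est}(z^c)$, breaking ties by $\succ$. This rule is monotone.

Let $a$ have lead at least $\Delta$, and put $j^*=\min\{\lfloor|z^a|/\sigma\rfloor,2^d-1\}$. Then $j^*\sigma\le|z^a|\le(j^*+1)\sigma$. Since $\Delta\ge4\sigma$, we have $j^*\ge1$ and $|z^c|\le(j^*-1)\sigma$ for all $c\ne a$. Consider the following statements:

- $f_j(z^a)=1$, for each $j\le j^*$ that is tested on the search path to $j^*$;
- $f_j(z^c)=0$, for each $c\ne a$ and each $j\ge j^*$ that is tested on the search path to $j^*-1$.

There are at most $md$ of them, and w.o.p. each holds with exposure $\rho$. The first group implies $\mathrm{est}(z^a)\ge j^*$, because the search can leave the path only upwards. Likewise, the second group implies $\mathrm{est}(z^c)\le j^*-1$. Now apply Proposition 5. ∎

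It remains to build comparators for $\sqrt k/\kappa^2\le\sigma\le k/4$. Put
$$\varepsilon=\sigma/k,\qquad p_0=t/k,\qquad p_1=p_0+\varepsilon.$$

Both constructions read $z$ through independent *probes*. A probe consists of a uniform district $i$ and a uniform $\xi\in(0,1]$, and it reads $1$ if $z_i\ge\xi$ and $0$ otherwise. For fixed $z$, the readings are independent bits with mean $p=|z|/k$.

We may assume that $p\in\{p_0,p_1\}$. Indeed, if $|z|>t+\sigma$, fix some $\tilde z\le z$ with $|\tilde z|=t+\sigma$. By monotonicity, a certificate for "$f=1$" at $\tilde z$ is also one at $z$. The case $|z|<t$ is symmetric.

### A polynomial-time comparator

We begin with a test that has small exposure for one of its two outcomes.

**Lemma 9.** *Let $n\le k^2$, $1/k\le\gamma\le1$ and $-1\le\tau\le2$. One can draw in polynomial time a monotone circuit $\Phi$ on $n$ bits such that the following holds w.o.p. for each fixed input $x$, whose fraction of ones we denote by $\bar x$.*

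1. *If $\bar x\le\tau-\gamma$, then $\Phi(x)=0$.*
2. *If $\bar x\ge\tau+\gamma$, one can find in polynomial time a list of sets of ones of $x$, each certifying $\Phi=1$, such that every bit lies in an $O(\kappa^2/(\gamma n))$ fraction of the sets.*

*Proof.* A *label* is a uniformly chosen input bit with probability $1/4$, the constant $1$ with probability $1/2-\tau/4$, and the constant $0$ otherwise. It is true with probability $\varphi=1/2+(\bar x-\tau)/4$.

Let $\delta=\gamma/4$. A *network* has layers $0,\dots,H$, where $H=\lceil\kappa^2/\delta\rceil$, and each layer has $\lceil\kappa^2/\delta^4\rceil$ gates. The gates of layer $0$ are true. Each later gate has two incoming edges. Each edge independently receives a label and a uniformly chosen source in the previous layer. The gate is true if some incoming edge has both a true label and a true source. Let $\Phi$ be the OR of all last-layer gates of $k^3$ independent networks.

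In case 1, each layer multiplies the expected fraction of true gates by at most $2\varphi\le1-2\delta$. So a last-layer gate is true with probability at most $e^{-2\kappa^2}$, and a union bound applies.

In case 2, suppose that at least a $\delta$ fraction of some layer is true. The gates of the next layer are then independently true with probability at least
$$1-\big(1-(\tfrac12+\delta)\delta\big)^2\ge\delta+\delta^2.$$
So w.o.p. at least a $\delta$ fraction of them are true. Hence every network has a path of $H$ true labels, and the input bits on this path certify $\Phi=1$.

Choose one such path in each network, looking only at the wiring and the truth values of the labels. Given this information, the labels are independent, and a true label is a specified input bit with probability at most $1/(4n\varphi)\le1/n$. By the Chernoff bound, w.o.p. every bit lies on at most a $2H/n$ fraction of the chosen paths. ∎

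We call $\Phi$ a *test* with threshold $\tau$ and gap $\gamma$. Exchanging zeros and ones gives a *dual test*. It is also monotone, and w.o.p. it outputs $1$ if $\bar x\ge\tau+\gamma$ and has such a list for the outcome $0$ if $\bar x\le\tau-\gamma$. We obtain a comparator by placing a test on top of many dual tests.

**Lemma 10.** *Let $\lambda=\min\{\sqrt\sigma,\sigma/k^{1/3}\}$. There is a comparator with exposure $O(\kappa^{11}/\lambda)$ that can be drawn and evaluated in polynomial time. When its guarantee holds at $z$, a certificate containing $O(\kappa^{11}|M|/\lambda)$ districts of a given set $M$ can be found in polynomial time.*

*Proof.* Put
$$b=\lceil\lambda/\varepsilon\rceil,\qquad N=\lceil\kappa^9k/b\rceil,\qquad\omega=\kappa/\sqrt b+\varepsilon,\qquad\gamma=\varepsilon/(16\omega).$$
Then $\sqrt k\le b\le2k^{2/3}$ and $\omega\le1$. Since $\varepsilon^{-2}\le k\kappa^4$, we have $N\gamma^2=\Omega(\kappa^3)$.

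**Construction:** Take $N$ blocks of $b$ probes each. Apply to each block a dual test with gap $\varepsilon/4$, whose threshold $\tau$ is drawn uniformly from the interval of radius $\omega$ around $(p_0+p_1)/2$. Apply to the $N$ outputs a test with threshold $1/2$ and gap $\gamma$. All choices are independent. Sampling real numbers to $k$ bits changes the probabilities below negligibly.

W.o.p. each district is read by $O(\kappa^9)$ probes. Call a block *high* if its fraction of ones is at least $\tau+\varepsilon/4$, and *low* if it is at most $\tau-\varepsilon/4$. W.o.p. this fraction is within $\kappa/\sqrt b$ of $p$. In that range, the probability of being high or low is an affine function of the fraction, because $\tau$ is uniform.

**The case $p=p_1$.** A block is high with probability $1/2+\varepsilon/(8\omega)=1/2+2\gamma$, up to an error $e^{-\Omega(\kappa^2)}$. So w.o.p. at least a $1/2+\gamma$ fraction of the blocks are high, and all of these output $1$.

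Apply Lemma 9 to the indicator vector of the high blocks, choose a random set from its list, and take all districts probed by the blocks in that set. This is a certificate, and its exposure is
$$O\Big(\kappa^9\cdot\frac{\kappa^2}{\gamma N}\Big)=O\Big(\kappa^2\cdot\frac{\kappa\sqrt b+\varepsilon b}{\sigma}\Big)=O(\kappa^3/\lambda).$$

**The case $p=p_0$.** Symmetrically, w.o.p. at least a $1/2+\gamma$ fraction of the blocks are low, and the top test rejects the indicator vector of the remaining blocks. By monotonicity it suffices to certify that every low block outputs $0$. Choose a random set from the list of each low block, and take the districts read by these probes. The exposure is $O(\kappa^9\cdot\kappa^2/(\varepsilon b))=O(\kappa^{11}/\lambda)$.

Given $M$, choose from each list the set with the fewest probes that read $M$. The bounds above count probes with multiplicity, so this choice meets the claimed bound. ∎

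Lemmas 8 and 10 prove Theorem 4, since $d=O(\kappa)$.

### A nearly optimal comparator

The weak point of Lemma 10 is its hard thresholds. Some blocks lie close to their thresholds, and they must be measured very precisely because their errors add up at the top.

We therefore give each block a smooth *weight*. Blocks are combined into pools, and pools into larger pools. A pool is discarded only when its weight is negligible, so the exact position of the cutoff does not matter. The weight of each pool is estimated afresh from its probes, so errors of measurement do not accumulate across levels. The outcome $1$ will be certified by all probes of one surviving top pool. The outcome $0$ will be certified by a thin sample of probes from every pool that is not clearly discarded.

**Lemma 11.** *There is a comparator with exposure $\exp(O(\sqrt{\kappa\ln\kappa}))/\sqrt\sigma$.*

*Proof.* We first give the construction.

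**Parameters:** Let $\ell=\lceil\exp\sqrt{\kappa\ln\kappa}\,\rceil$, and let $J$ be the least integer with $L:=\ell^J\ge\kappa^5\sqrt\sigma$. Put
$$\beta=\kappa^2/L,\quad b=\lceil1/\varepsilon\rceil,\quad N=\lceil\kappa^4L^2\rceil,\quad r=\lceil2\kappa\rceil,\quad q=\lceil4\ell\kappa^2\rceil.$$
We have $L\le\ell\kappa^5\sqrt\sigma$ and $J=O(\sqrt{\kappa/\ln\kappa})$, so $\kappa^J=\ell^{O(1)}$. Also $\beta\le1/\sqrt\sigma$, and $\sigma\ge\sqrt k/\kappa^2$ gives $\beta\sqrt b=O(1/\kappa)$.

**Blocks:** Take $N$ blocks of $b$ probes each, and write $x$ for the vector of all readings. Since $Nb\le\ell^{O(1)}k$, w.o.p. each district is read by at most $D=\ell^{O(1)}$ probes.

The blocks are the *pools of level $0$*. A block $P$ in which $X$ probes read $1$ has weight
$$w_P(x)=\frac1{1+e^{-\beta(X-p_1b)}}.$$
Let $\mu(p)$ be its expected weight. We claim that
$$\mu(p_1)\ge1/3\qquad\text{and}\qquad\mu(p_0)\le e^{-\beta/7}\mu(p_1).\tag{1}$$

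The derivative $\mu'(p)$ equals $b$ times the expected increase in weight from $X'$ ones to $X'+1$ ones, where $X'\sim\mathrm{Bin}(b-1,p)$. For $p\in[p_0,p_1]$, Chebyshev's inequality gives $|X'-p_1b|\le\sqrt b+3$ with probability at least $3/4$. On this event both arguments of the logistic function are $o(1)$, so the increase is at least $\beta/5$. Hence $\mu(p_1)-\mu(p_0)\ge3\varepsilon b\beta/20\ge\beta/7$. As $\mu(p_1)\le1$, this gives the second inequality. Chebyshev's inequality also gives $\mu(p_1)\ge\frac34(\frac12-o(1))$, which proves the first.

**Pools:** For $\theta\in\{2,4\}$ let $I_\theta=\int_0^\theta du/(1+u^r)$. Then $I_2\ge1/2$ and $I_4-I_2\le2^{1-r}\le2/k$. Define
$$N_j=\frac{N\mu(p_1)}{\ell^j},\qquad\alpha_j=\frac{N_j}{I_4\,N_{j-1}^{\,\ell}}.$$

For $j=1,\dots,J$ and each ordered tuple $(P_1,\dots,P_\ell)$ of pools of level $j-1$, with repetitions allowed, draw an independent Poisson process of rate $\alpha_j$ on $(0,4]$. Each point $U$ of this process creates a pool $P$ of level $j$, with *children* $P_1,\dots,P_\ell$ and *mark* $U_P=U$. Its weight is
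$$w_P(x)=\frac1{1+u_P(x)^r},\qquad\text{where}\quad u_P(x)=\frac{U_P}{w_{P_1}(x)\cdots w_{P_\ell}(x)}.$$
The pools are drawn independently of the probes, and there are finitely many. Each pool unfolds into a tree whose leaves are blocks. The probes of these leaves are the *probes of the pool*.

**Estimates:** Regard $1/w_P$ as a function of the variables $y_\pi=1-x_\pi$, where $\pi$ ranges over the probes of $P$. It is a polynomial with nonnegative coefficients and a positive constant term. For blocks this follows from $e^{\beta y_\pi}=1+(e^\beta-1)y_\pi$. For higher pools it follows by induction, since $1/w_P=1+(U_P\prod_i1/w_{P_i})^r$. Using $y_\pi^2=y_\pi$, we can therefore write
$$w_P(x)^{-q}=\sum_Ka_{P,K}\prod_{\pi\in K}y_\pi,\tag{2}$$
where $K$ ranges over a family of sets of probes of $P$ that contains $\emptyset$, and every $a_{P,K}$ is positive.

Draw independent standard exponentials $E_{P,K,h}$ for $h\in[k]$, and set
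$$\hat w_{P,h}(x)=\min_{K:\ x=0\text{ on }K}\Big(\frac{E_{P,K,h}}{a_{P,K}}\Big)^{1/q},\qquad\hat w_P(x)=\min_{h\in[k]}\hat w_{P,h}(x).$$
The estimate $\hat w_P$ is monotone in $x$ and depends only on the probes of $P$.

**The comparator:** Every block is *admitted*. A higher pool $P$ is admitted at $x$ if all its children are admitted and
$$U_P\le3\,\hat w_{P_1}(x)\cdots\hat w_{P_\ell}(x).$$
The comparator outputs $1$ exactly when some pool of level $J$ is admitted. It is monotone.

For the analysis, fix $z$ with $p\in\{p_0,p_1\}$, and let $x$ be its readings. We reveal first the probes, then the pools level by level, and finally the exponentials.

**Live pools.** Let $\theta\in\{2,4\}$. Every block is *$\theta$-live*. A higher pool $P$ is $\theta$-live if all its children are $\theta$-live and $u_P(x)\le\theta$. Every $2$-live pool is $4$-live. Let $S_j^\theta$ be the total weight of the $\theta$-live pools of level $j$.

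Condition on $x$ and the lower levels. A tuple whose weights have product $W\le1$ produces values $u_P$ at rate $\alpha_jW$ on $(0,4]$. Summing over tuples, the values $u_P$ of the $\theta$-live pools of level $j$ form a Poisson process of rate $\alpha_j(S_{j-1}^\theta)^\ell$ on $(0,\theta]$. So the conditional mean of $S_j^\theta$ is
$$N_j\cdot\frac{I_\theta}{I_4}\cdot\Big(\frac{S_{j-1}^\theta}{N_{j-1}}\Big)^{\ell}.\tag{3}$$

Put $\delta_j=\ell^{j/2}/(L\kappa)$, $\eta_0=\delta_0$ and $\eta_j=\ell\eta_{j-1}+\delta_j$. Then
$$N_j\delta_j^2\ge\kappa^2/3,\qquad\eta_j\le\frac{2\ell^j}{L\kappa},\qquad1-\frac{I_2}{I_4}\le\frac4k=o(\delta_j).$$
We claim that w.o.p.
$$e^{-\eta_j}N_j\le S_j^2\le S_j^4\le e^{\eta_j}N_j\quad\text{for }0\le j\le J,\text{ if }p=p_1,\tag{4}$$
$$S_j^4\le e^{\eta_j-\beta\ell^j/7}N_j\quad\text{for }0\le j<J,\text{ if }p=p_0.\tag{5}$$

For $j=0$ this follows from (1) and the Chernoff bound. For the inductive step, insert the bound for $j-1$ into (3). The resulting bounds on the conditional mean are $(1\pm o(1))N_j$, because $\eta_j\le2/\kappa$ and because $\beta\ell^j\le\kappa^2/\ell$ for $j<J$. A further relative deviation of $\delta_j/2$ has probability $e^{-\Omega(N_j\delta_j^2)}=e^{-\Omega(\kappa^2)}$. This proves the claim.

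By (4), if $p=p_1$ there are at least $N_J/2\ge\sqrt\sigma$ pools of level $J$ that are $2$-live. By (5), if $p=p_0$ the conditional expected number of $4$-live pools of level $J$ is
$$4\alpha_J(S_{J-1}^4)^\ell\le8N_J\,e^{2/\kappa-\kappa^2/7},$$
so w.o.p. there are none.

**Overlap.** Fix a $4$-live pool $Q$ of level $j-1$. Let $Y$ be the number of child positions that $Q$ fills in $4$-live pools of level $j$, and write $S=S_{j-1}^4$. For either value of $p$ we have $S+2\le e^{1/\ell}N_{j-1}$, since $\eta_{j-1}\le2/(\ell\kappa)$ and $N_{j-1}\ge\ell N_J$.

The numbers of $4$-live pools created by different tuples are independent Poisson variables. Therefore
$$\ln\mathbb E\,e^{Y}=4\alpha_j\big[(S+(e-1)w_Q)^\ell-S^\ell\big]\le8\alpha_j\ell\,(S+2)^{\ell-1}\le16e.$$
So $Y\le\kappa^2$ w.o.p. By induction on $j$, w.o.p.:

> (6) Each block occurs at most $\kappa^{2j}$ times as a leaf, in total over all $4$-live pools of level $j$.

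In particular, there are at most $N\kappa^{2j}\le k^2$ such pools, which justifies the union bound over $Q$ at the next level.

**Accuracy.** By (2), the ratio $(\hat w_{P,h}(x)/w_P(x))^q$ is a standard exponential, so w.o.p. it lies in $[e^{-\kappa^2},e^{\kappa^2}]$. There are polynomially many $4$-live pools, and they do not depend on the exponentials. Hence w.o.p.
$$e^{-1/(4\ell)}\le\frac{\hat w_{P,h}(x)}{w_P(x)}\le e^{1/(4\ell)}\quad\text{for all $4$-live $P$ and all }h\in[k].\tag{7}$$

**The case $p=p_1$.** Since $2e^{1/4}<3$, induction on the level and (7) show that every $2$-live pool is admitted at $x$. Whether a pool is admitted depends only on its own probes. So the districts probed by any $2$-live pool of level $J$ certify "$f=1$".

Choose such a pool uniformly. There are at least $\sqrt\sigma$ of them, and by (6) each district is probed by at most $D\kappa^{2J}$ of them. The exposure is $\ell^{O(1)}/\sqrt\sigma$.

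**The case $p=p_0$.** Let $K_{P,h}$ attain the minimum in $\hat w_{P,h}(x)$. Let $T_h$ be the set of districts read by the probes in $\bigcup_PK_{P,h}$, where $P$ ranges over all $4$-live pools.

We first show that each $T_h$ certifies "$f=0$". Let $z'$ agree with $z$ on $T_h$, and let $x'$ be its readings. For every $4$-live $P$ we have $x'=0$ on $K_{P,h}$, so
$$\hat w_P(x')\le\hat w_{P,h}(x)\le e^{1/(4\ell)}w_P(x).$$
It follows by induction that every pool admitted at $x'$ is $4$-live at $x$. Indeed, its children are admitted at $x'$ and hence $4$-live, and then
$$U_P\le3e^{1/4}\prod_iw_{P_i}(x)\le4\prod_iw_{P_i}(x).$$
No pool of level $J$ is $4$-live, so $f(z')=0$.

It remains to show that the sets $T_h$ are evenly spread. Condition only on the probes and the pools, so that $T_1,\dots,T_k$ are independent and identically distributed. Let $x^\pi$ be $x$ with probe $\pi$ set to $1$. By (2) and the exponential race,
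$$\Pr[\pi\in K_{P,h}]=1-\Big(\frac{w_P(x)}{w_P(x^\pi)}\Big)^q\le q\ln\frac{w_P(x^\pi)}{w_P(x)}.$$

Changing one probe changes the log-weight of its block by at most $\beta$. The log-weight of a higher pool changes by at most $r$ times the sum of the changes in its children. So if $P$ has level $j$, and the block of $\pi$ occurs $\nu$ times among its leaves, the probability above is at most $q\beta r^j\nu$.

Summing over pools with (6), and then over the probes that read district $i$, gives
$$\Pr[i\in T_h]\le Dq\beta\sum_{j<J}(r\kappa^2)^j\le\rho_0:=\frac{Dq(r\kappa^2)^J}{\sqrt\sigma}=\frac{\ell^{O(1)}}{\sqrt\sigma}.$$
Since $k\rho_0\ge\sqrt k$, w.o.p. every district lies in at most $2\rho_0k$ of the sets $T_h$. Choosing $h$ uniformly gives exposure $2\rho_0$. ∎

Lemmas 8 and 11 prove Theorem 1.

*Proof of Corollary 3.* A uniformly random profile has lead at least $\sqrt k/\ln k$ with probability $1-o(1)$. Averaging over the lottery of Theorem 1 gives the deterministic rule.

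For the converse, Chebyshev's inequality shows that at least $3/4$ of all profiles have lead at most $2\sqrt k$. So for some $g\le2\sqrt k$ the rule fails on less than $1/20$ of $X_g\cup Y_g$, and hence on less than $1/10$ of each family. Since $6(B_D+1)g\le k$, Lemma 7 applies. ∎

## 5 Concluding Remarks

For a fixed number of candidates and a lead $\Delta\ge\sqrt k/\ln k$, the best lottery over monotone rules makes one recount worth $\sqrt\Delta$ corrupted districts, up to a factor $k^{o(1)}$. This leverage has a price. The proof of Proposition 6 shows that a rule of rate $\lambda$ can be overturned by about $\Delta/\lambda$ districts if nobody recounts. Our lower-order factors are also large, so the results describe what is possible asymptotically and are not a proposal for real elections.

Several questions remain. We do not know whether the optimal rate can be reached in polynomial time for $\Delta<k^{2/3}$, what the rate is for leads well below $\sqrt k$, or how it depends on $m$.

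The full tradeoff for $B_D$ above $k/\Delta$ is not settled here. Some restriction on $B_D$ in Theorem 2(2) is necessary. By Hoeffding's inequality, PV on a public sample of $O((k/\Delta)^2\log m)$ districts is correct with probability $9/10$, and recounting within that sample undoes any attack.

Finally, as in [4, 6], our defender knows the true results. It would be valuable to know how much leverage remains if she learns them only by recounting.
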